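# The ℓ1–ℓ2 Norm Inequality for Sparse Penalties: Exact Characterization and a Sharp Constant

Claude

*Autonomous unpublished manuscript*

***Abstract*—The non-separable penalty of Selesnick and Farshchian rests on an inequality that bounds $S(Ax)$, where $S(x)=\sum_n s(x_n)$, using the ℓ1 and ℓ2 operator norms of $A$. They proved it for scale mixtures of the Huber function. This paper finds all even convex functions $s$ with $s(0)=0$ that satisfy it. It holds for every real matrix if and only if $s$ is a pointwise limit of optimal values of lasso problems along a ray, which is a strictly larger class. It holds for every non-negative matrix if and only if $s(t)/t$ is concave for $t>0$. Functions of this last kind satisfy it for every real matrix once the argument is enlarged by the factor 27/25, and no smaller factor serves the whole class. The classical comparison gives 5/4. We also determine exactly when one vector is the image of another under a matrix that contracts both norms.**

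***Index Terms*—sparse regularization, Huber function, lasso, convex function, interpolation of operators**

## I. Introduction

Sparse approximate solutions to $y=Ax$ are commonly found by minimizing

$$F(x)=\tfrac12\|y-Ax\|_2^2+\lambda\,\psi(x),\qquad \lambda>0. \tag{1}$$

Selesnick and Farshchian [1] showed that a non-convex penalty $\psi$ can leave $F$ convex even when $A$ is wide. They write a univariate penalty as $\phi(t)=|t|-s(t)$, set $S(x)=\sum_n s(x_n)$, and take

$$\psi(x)=\|x\|_1-\frac{\lambda}{\gamma\beta^2}\,S\Big(\frac{\gamma\beta}{\lambda}Bx\Big), \tag{2}$$

where $B^{\mathsf T}B\preccurlyeq A^{\mathsf T}A$, $0<\gamma\leqslant1$, and $\beta=\|B\|_1$. Convexity of $F$ does not stop $\psi$ from becoming negative. That is ruled out by the case $C=1$ of the *norm inequality*

$$S(Ax)\leqslant\frac{\|A\|_1^2}{\|A\|_2^2}\,S\Big(C\,\frac{\|A\|_2^2}{\|A\|_1}\,x\Big)\quad\text{for all }x. \tag{3}$$

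Theorem 1 of [1] proves this case when $s$ is a scale mixture of the Huber function

$$s_0(t)=\min_{v\in\mathbb R}\big\{|v|+\tfrac12(t-v)^2\big\}. \tag{4}$$

In this paper, we ask whether the Huber function is essential. Which functions satisfy (3), and how far from a Huber mixture can they be?

We answer for even convex $s$ with $s(0)=0$. With $C=1$, the inequality holds for all non-negative matrices exactly when $s(t)/t$ is concave (Theorem 1). It holds for all real matrices exactly when $s$ is a limit of lasso value functions (Theorem 2). These two families of inequalities also decide which vectors can be mapped to which (Theorem 3).

The main result is Theorem 4. Whenever $s(t)/t$ is concave, $s$ is within a dilation by $27/25$ of a limit of Huber mixtures. Hence (3) holds with $C=27/25$ for all real matrices. This constant is optimal for the class, as we show using a first-order all-pass filter.

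### A. Related work

Inequality (3) is an interpolation theorem for the couple $(\ell_1,\ell_2)$. Interpolating sums like $S$ through formulas like (4) goes back to Peetre [2]. For this couple, Peetre's class consists of the functions for which $s(t)/t$ is concave. Interpolation constants for Orlicz spaces were studied by Karlovich and Maligranda [3], building on a comparison due to Sparr [4].

In the present setting, that comparison reads

$$k(t)\leqslant\min(|t|,t^2)\leqslant k(5t/4),\qquad k(t)=\tfrac12s_0(2t).$$

Functions in Peetre's class are limits of mixtures of dilates of $\min(|t|,t^2)$, so it gives $C=5/4$. We know of no smaller constant in the literature. The comparison makes no use of the convexity of $s$, whereas Theorem 4 does.

For $(\ell_1,\ell_\infty)$, the images of a vector under contractions are described exactly by majorization [5]. For other Lebesgue couples, descriptions by the $K$-functional are known up to constants [4], [6], [7]. They cannot be exact in general: Ameur and Cwikel [8] give an eight-dimensional counterexample for $(\ell_2,\ell_\infty)$, the dual of our couple. Theorem 3 is an exact description. Its use of duality with the nuclear norm is a standard idea in interpolation theory.

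The closest model for our results is Ameur's work on couples of weighted $\ell_2$ spaces [9], [10]. There the exact class consists of Pick functions, and the sharp constant for concave functions is $\sqrt2$. Our lasso value functions are, up to a quadratic term, restrictions to a line of Selesnick's generalized Huber function [11].

### B. Notation

All matrices are real and of arbitrary size. The norm $\|A\|_1$ is the largest absolute column sum, and $\|A\|_2$ is the spectral norm. A *double contraction* is a matrix $T$ with $\|T\|_1\leqslant1$ and $\|T\|_2\leqslant1$. Non-negativity of vectors and matrices is entrywise. We write $t_+=\max(t,0)$, and $s'$ for the right derivative. The convex conjugate is $s^*(u)=\sup_t\{tu-s(t)\}$, and $S^*(u)=\sum_n s^*(u_n)$.

## II. Univariate Penalties

**Definition 1.** *Let $\mathcal S$ be the set of even convex functions $s\colon\mathbb R\to\mathbb R_+$ with $s(0)=0$. A* lasso profile *is a function*

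$$s(t)=\min_v\big\{\|v\|_1+\tfrac12\|t\xi-Dv\|_2^2\big\} \tag{5}$$

*for some matrix $D$ and vector $\xi$. We define three subsets of $\mathcal S$:*

1) *$\mathcal H$, the functions with $s'$ concave on $(0,\infty)$;*
2) *$\mathcal L$, the pointwise limits of lasso profiles;*
3) *$\mathcal P$, the functions with $s(t)/t$ concave on $(0,\infty)$.*

The functions used in [1] belong to $\mathcal H$. In terms of the penalty, $\mathcal H$ requires $\phi'$ to be convex, while $\mathcal P$ requires only its running average $\phi(t)/t$ to be convex.

The dual form of (5) is

$$s(t)=\max_{w\in\Pi}\big\{t\langle\xi,w\rangle-\tfrac12\|w\|_2^2\big\},\qquad \Pi=\{w:\|D^{\mathsf T}w\|_\infty\leqslant1\}. \tag{6}$$

Any origin-symmetric polytope has this form within its linear span. Hence (6) defines a lasso profile for every such polytope $\Pi$.

**Proposition 1.** *Every $s\in\mathcal H$ is a pointwise limit of finite sums $\sum_i c_i\,s_0(t/a_i)$ with $c_i\geqslant0$. Moreover, $\mathcal H\subseteq\mathcal L\subseteq\mathcal P$.*

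*Proof.* Approximate $s'$ by concave non-decreasing polygonal functions that vanish at zero and are eventually constant. These are the derivatives of the stated sums. Each sum is a lasso profile with diagonal $D$. For $t>0$, replacing $v$ by $tv$ in (5) shows that $s(t)/t$ is a minimum of affine functions of $t$. Concavity is preserved in the limit. □

Section VI shows that both inclusions are strict.

## III. The Norm Inequality

We first remove the scale factors from (3).

**Lemma 1.** *For $s\in\mathcal S$ and $C>0$, the following are equivalent.*

1) *Inequality (3) holds for every non-zero $A$.*
2) *$S(Tx)\leqslant S(Cx)$ for every double contraction $T$ and every $x$.*
3) *$S^*(T^{\mathsf T}u/C)\leqslant S^*(u)$ for every double contraction $T$ and every $u$.*

*They remain equivalent when $A$ and $T$ are restricted to be non-negative.*

*Proof.* To get 2) from 1), apply (3) to $A=T\oplus[1]$ and the vector $(x,0)$.

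Conversely, take $a_1\geqslant\|A\|_1$ and $a_2\geqslant\|A\|_2$ with $a_1^2/a_2^2=k/l$ for positive integers $k,l$. Then

$$T=\frac{a_1}{ka_2^2}\,(\mathbf 1_l\mathbf 1_k^{\mathsf T})\otimes A$$

is a double contraction. It maps $k$ copies of $(a_2^2/a_1)x$ to $l$ copies of $Ax$. Hence $l\,S(Ax)\leqslant k\,S(Ca_2^2x/a_1)$. Letting $a_1,a_2$ decrease to the two norms gives (3).

Under 2),

$$S^*(T^{\mathsf T}u/C)=\sup_x\{\langle u,Tx\rangle-S(Cx)\}\leqslant\sup_x\{\langle u,Tx\rangle-S(Tx)\}\leqslant S^*(u).$$

The same argument with $S$ and $S^*$ exchanged shows that 3) implies 2). □

### A. Non-negative matrices

**Theorem 1.** *For $s\in\mathcal S$, the following are equivalent.*

1) *Inequality (3) holds with $C=1$ for every non-zero non-negative $A$.*
2) *$s\in\mathcal P$.*
3) *The extended-valued function $g=\sqrt{2s^*}$ is convex.*

*Proof.* Assume 1). Let $t=pt_1+(1-p)t_2$ with rational $t_1,t_2>0$ and rational $0<p<1$. Choose $N$ so that $N_1=pNt/t_1$ and $N_2=(1-p)Nt/t_2$ are integers. Let $x=t\mathbf 1_N$, and let $y$ consist of $N_1$ copies of $t_1$ and $N_2$ copies of $t_2$.

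Then $\|y\|_1=\|x\|_1$ and $\|y\|_2=\|x\|_2$. So $T=y\mathbf 1_N^{\mathsf T}/(Nt)$ is a non-negative double contraction with $Tx=y$. Dividing $S(y)\leqslant S(x)$ by $Nt$ gives

$$p\,\frac{s(t_1)}{t_1}+(1-p)\,\frac{s(t_2)}{t_2}\leqslant\frac{s(t)}t .$$

By continuity, 2) follows.

Assume 2). Being non-negative and concave, $s(t)/t$ is an infimum of functions $a+bt/2$ with $a\geqslant0$ and $b>0$. Taking conjugates gives $g(u)=\sup\,(|u|-a)_+/\sqrt b$, which is convex.

Assume 3). Let $T$ be a non-negative double contraction, and let $S^*(u)<\infty$. The rows of $T^{\mathsf T}$ sum to at most one, and $g(0)=0$. So Jensen's inequality gives $g(T^{\mathsf T}u)\leqslant T^{\mathsf T}g(u)$ entrywise. Taking $\ell_2$ norms gives $S^*(T^{\mathsf T}u)\leqslant S^*(u)$, and Lemma 1 yields 1). □

### B. Arbitrary matrices

The next lemma is the Moreau envelope argument of [1], with vectors in place of scalars.

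**Lemma 2.** *If $s\in\mathcal L$ and $T$ is a double contraction, then $S(Tx)\leqslant S(x)$.*

*Proof.* It suffices to treat a lasso profile. In that case

$$S(x)=\min_V\Big\{\sum_{j,k}|V_{jk}|+\tfrac12\|x\xi^{\mathsf T}-VD^{\mathsf T}\|_F^2\Big\}.$$

Replacing $(x,V)$ by $(Tx,TV)$ increases neither term. □

For the converse, we construct lasso profiles from vectors $p_i,f_j$ in a Euclidean space and numbers $q_j\geqslant0$. We require

$$|u_ix_j-\langle p_i,f_j\rangle|\leqslant q_j\quad\text{for all }i,j, \tag{7}$$

and we define the cost of these data as

$$\Sigma=\sum_jq_j+\tfrac12\sum_j\|f_j\|_2^2+\tfrac12\sum_i\|p_i\|_2^2 .$$

**Lemma 3.** *Let $x\in\mathbb R^N$ and $u\in\mathbb R^M$.*

1) *There are data satisfying (7) with $\Sigma=\max_T\langle u,Tx\rangle$, the maximum being over double contractions. If $T$ is restricted to be non-negative, the same holds with the absolute value in (7) removed.*
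2) *Given data satisfying (7) and $\varepsilon>0$, some lasso profile satisfies $S(x)+S^*(u)\leqslant\Sigma+\varepsilon$.*

*Proof.* The dual of the maximum of two norms is the infimal convolution of their duals. Hence $ux^{\mathsf T}=P+Q$ with

$$\max_T\langle u,Tx\rangle=\|P\|_*+\sum_j\max_i|Q_{ij}|,$$

where $\|P\|_*$ is the nuclear norm. Set $q_j=\max_i|Q_{ij}|$. The singular value decomposition gives $P_{ij}=\langle p_i,f_j\rangle$ with $\sum\|p_i\|_2^2=\sum\|f_j\|_2^2=\|P\|_*$. For non-negative $T$, Lagrange duality replaces $ux^{\mathsf T}$ by $ux^{\mathsf T}+R$ for some $R\geqslant0$. This proves 1).

For 2), let $\eta>0$. In (6), take $\xi=(1/\eta,0)$ and let $\Pi$ be the convex hull of the points $\pm(\eta u_i,p_i)$. Choosing $w=(\eta u_i,p_i)$ shows that

$$s^*(u_i)\leqslant\tfrac12\eta^2u_i^2+\tfrac12\|p_i\|_2^2 .$$

By (7), every $w=(w_0,w_1)\in\Pi$ satisfies $x_j\langle\xi,w\rangle\leqslant q_j+\langle f_j,w_1\rangle$. Hence $s(x_j)\leqslant q_j+\frac12\|f_j\|_2^2$. Sum these bounds and take $\eta$ small. □

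**Theorem 2.** *For $s\in\mathcal S$, the following are equivalent.*

1) *Inequality (3) holds with $C=1$ for every non-zero $A$.*
2) *$s\in\mathcal L$.*

*If $s$ is differentiable on $(0,\infty)$, they are also equivalent to the following.*

3) *For any $t_1,\dots,t_n>0$, there is a positive semidefinite matrix $K$ such that*

$$K_{jj}=2\big(t_js'(t_j)-s(t_j)\big),\qquad |K_{ij}-s'(t_i)\,t_j|\leqslant2s(t_j)-t_js'(t_j). \tag{8}$$

*Proof.* Lemmas 1 and 2 show that 2) implies 1).

Assume 1). Put $x_i=i\delta$ and $u_i=s'(x_i)$ for $i=1,\dots,n$. Every double contraction satisfies

$$\langle u,Tx\rangle\leqslant S(Tx)+S^*(u)\leqslant S(x)+S^*(u)=\langle u,x\rangle .$$

By Lemma 3, there is a lasso profile $\ell$ with

$$\sum_i\big[\ell(x_i)+\ell^*(u_i)-x_iu_i\big]\leqslant\varepsilon. \tag{9}$$

Each term is non-negative, so $u_i$ is an $\varepsilon$-subgradient of $\ell$ at $x_i$. With $x_0=u_0=0$, this gives

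$$\delta u_i-\varepsilon\leqslant\ell(x_{i+1})-\ell(x_i)\leqslant\delta u_{i+1}+\varepsilon .$$

The increments of $s$ obey the same bounds with $\varepsilon=0$. Hence $|\ell(x_i)-s(x_i)|\leqslant\delta u_n+n\varepsilon$. Take $\varepsilon=\delta/n$, and let $\delta\to0$ with $n\delta$ fixed. Both functions are monotone on $\mathbb R_+$, so $\ell\to s$ uniformly on this arbitrary interval. This proves 2).

For a lasso profile, let $v_j$ solve (5) at $t_j$, and let $w_j=t_j\xi-Dv_j$. The optimality conditions give

$$s'(t_j)=\langle\xi,w_j\rangle,\qquad \|D^{\mathsf T}w_j\|_\infty\leqslant1,\qquad\langle w_j,Dv_j\rangle=\|v_j\|_1 .$$

It follows that $\|w_j\|_2^2=2(t_js'(t_j)-s(t_j))$ and $\|v_j\|_1=2s(t_j)-t_js'(t_j)$. The matrix $K_{ij}=\langle w_i,w_j\rangle$ satisfies (8), because $s'(t_i)t_j-K_{ij}=\langle w_i,Dv_j\rangle$. Derivatives of convex functions converge at points where the limit is differentiable, and these matrices stay bounded. So 2) implies 3).

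Finally, assume 3), and take $t_i=x_i$ on the grid above. Write $K$ as the Gram matrix of vectors $p_i=f_i$, and set $q_j=2s(x_j)-x_ju_j$. Then (7) holds with $\Sigma=\langle u,x\rangle$. Lemma 3 gives (9), and hence 2). □

### C. Images of a vector

The inequalities just found are the only obstructions to mapping one vector to another.

**Theorem 3.** *Let $x\in\mathbb R^N$ and $y\in\mathbb R^M$.*

1) *There is a double contraction with $Tx=y$ if and only if $S(y)\leqslant S(x)$ for every lasso profile $s$.*
2) *For $x,y\geqslant0$, there is a non-negative double contraction with $Tx=y$ if and only if $S(y)\leqslant S(x)$ for every $s\in\mathcal P$.*

*Proof.* Necessity follows from Lemma 2 and Theorem 1. In either case the images $Tx$ form a compact convex set. If $y$ lies outside it, then $\langle u,y\rangle>\max_T\langle u,Tx\rangle=\Sigma$ for some $u$, with data as in Lemma 3.

In case 1), that lemma gives a lasso profile with $S(x)+S^*(u)<\langle u,y\rangle$. Hence $S(x)<S(y)$.

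In case 2), define an even function by

$$s(t)=\min\big\{q+\tfrac12r^2:\ q,r\geqslant0,\ \ u_it\leqslant q+r\|p_i\|_2\text{ for all }i\big\},\qquad t\geqslant0 .$$

It belongs to $\mathcal S$. Replacing $(q,r)$ by $(tq,tr)$ shows that it belongs to $\mathcal P$. The one-sided form of (7) gives $s(x_j)\leqslant q_j+\frac12\|f_j\|_2^2$. The $i$th constraint gives $s(y_i)\geqslant u_iy_i-\frac12\|p_i\|_2^2$. Hence $S(y)-S(x)\geqslant\langle u,y\rangle-\Sigma>0$. □

## IV. The Sharp Constant

Throughout this section,

$$c=27/25,\qquad\kappa=c^{-1/2},\qquad\theta=\arccos\kappa .$$

### A. Upper bound

We work with $g=\sqrt{2s^*}$. We fit a function between $g(u/c)$ and $g(u)$ by linear programming, and examine where an optimal fit touches the two bounds. The value of $c$ comes from the following lemma.

**Lemma 4.** *Let $\alpha,\delta>0$, $\omega\geqslant\theta$, and $\vartheta>\theta$, with $\alpha+\delta+\omega+\vartheta=\pi/2$. Then*

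$$\frac{\sin\alpha\,(1-\cos\delta)}{\cos\omega\,\cos\vartheta}<c-1 .$$

*Proof.* Decrease $\vartheta$ and increase $\delta$ at the same rate. The logarithm of the left side changes at the rate $\cot(\delta/2)-\tan\vartheta$, which is positive because $\delta/2+\vartheta<\pi/2$. The same applies to $\omega$. So the left side is strictly less than its maximum subject to $\omega=\vartheta=\theta$.

In that case $\alpha+\delta=\pi/2-2\theta$. The numerator vanishes at both ends of this range. Its logarithmic derivative in $\alpha$ is $\cot\alpha-\cot(\delta/2)$, so the maximum occurs at $\delta=2\alpha$. Then $\sin3\alpha=\cos2\theta=23/27$, which gives $\sin\alpha=1/3$. The maximum is $2\sin^3\alpha/\kappa^2=2/25$. □

**Lemma 5.** *Let $g\colon[0,L]\to\mathbb R_+$ be convex, piecewise linear with finitely many pieces, and zero near the origin. Then there is a non-negative measure $\nu$ on $[0,L)$ such that*

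$$\rho(u)=\Big(\int(u-a)_+^2\,\mathrm d\nu(a)\Big)^{1/2}$$

*satisfies $g(u/c)\leqslant\rho(u)\leqslant g(u)$ on $[0,L]$.*

*Proof.* Let $[0,u_0]$ be the zero set of $g$. If $cu_0\geqslant L$, take $\nu=0$. Assume now that $cu_0<L$.

*Step 1: a linear program.* Let $X$ consist of $L$ and the breakpoints of $g$ in $(u_0,L)$, and let $Y=[cu_0,L]$. Maximize $\tau$ over non-negative measures $\nu$ on $[u_0,L)$, subject to

$$\rho(u)^2\leqslant g(u)^2\ \ (u\in X),\qquad\rho(u)^2\geqslant\tau\,g(u/c)^2\ \ (u\in Y).$$

The function $\rho$ is convex, being an $L^2$ norm of non-negative convex functions. Hence both constraints extend to all of $[0,L]$. It suffices to prove that the optimal $\tau$ is at least one.

The constraint at $L$ bounds $\nu$ on compact subsets of $[u_0,L)$. A maximizing sequence therefore has a vaguely convergent subsequence, along which $\rho(u)$ converges for every $u<L$. The constraints at $L$ follow by monotone convergence. So the maximum is attained.

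A small point mass at $u_0$, with $\tau=0$, satisfies all constraints strictly. Thus the optimal $\tau$ is positive. Suppose, for a contradiction, that $\tau<1$.

Call $x\in X$ an *upper contact* if $\rho(x)=g(x)$. Call $y\in Y$ a *lower contact* if $\rho(y)=\sqrt\tau\,g(y/c)$. At a lower contact,

$$\rho(y)\leqslant g(y)/c\leqslant\kappa\,g(y), \tag{10}$$

so no point is both.

We use the Lagrange multiplier theorem [12, Sec. 8.3]. For a strictly feasible convex program with constraint values in a space of continuous functions on a compact set, it gives non-negative measures as multipliers. Any optimizer maximizes the Lagrangian and satisfies complementary slackness.

Here we obtain measures $\mu_+$ on the upper contacts and $\mu_-$ on the lower contacts. Optimality in $\tau$ gives $\mu_-\neq0$. Optimality in $\nu$ shows that

$$G(a)=\int(u-a)_+^2\,\mathrm d(\mu_+-\mu_-)(u)$$

is non-negative on $[u_0,L]$ and zero on the support of $\nu$.

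*Step 2: alternation of contacts.* The function $G$ is continuously differentiable, and $G'$ is absolutely continuous. Almost everywhere, $G''=2m$, where $m(t)=(\mu_+-\mu_-)((t,L])$.

Call each connected component of $\{G>0\}$ in $[u_0,L]$ a *cell*. Consider a cell with endpoints $a<b$. It carries no mass of $\nu$, and $G(b)=G'(b)=0$.

If $a>u_0$, then also $G(a)=G'(a)=0$. The derivative $G'$ then starts at zero, is positive somewhere, is negative later, and returns to zero. So there are points $a<t_1<t_2<t_3<b$ with

$$m(t_1)>0,\qquad m(t_2)<0,\qquad m(t_3)>0 .$$

Hence the cell contains an upper contact $x\in(t_1,t_2]$, followed by a lower contact $y\in(t_2,t_3]$. Since $X$ is finite, there are finitely many cells.

Because $\mu_-\neq0$ and $G(u_0)\geqslant0$, we have $\mu_+\neq0$. Let $x_*$ be its largest atom. As $G(x_*)\geqslant0$, the measure $\mu_-$ has no mass beyond $x_*$, and $G(x_*)=0$. The set of lower contacts is closed and omits $x_*$, so $G>0$ just to the left of $x_*$. Thus $x_*$ is the right endpoint of a cell.

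We will prove that the right endpoint of every cell satisfies

$$\rho(b)\leqslant\kappa\,g(b). \tag{11}$$

This will contradict $\rho(x_*)=g(x_*)>0$.

*Step 3: geometry within a cell.* On $[a,b]$ we have

$$\rho(u)=\|Z(u)\|,\qquad Z(u)=uE-V,$$

where $E$ is the constant function $1$ and $V$ is the identity function in $L^2(\nu|_{[u_0,a]})$. Note that $\langle Z(u),V\rangle\geqslant0$ for $u\geqslant a$.

Let $y\in(a,b)$ be a lower contact with $\rho(y)>0$. Put $e=Z(y)/\|Z(y)\|$, and let $\vartheta$ be the angle between $e$ and $E$. The tangent line to $\rho$ at $y$ is $u\mapsto\langle Z(u),e\rangle$. The convex function $\sqrt\tau\,g(u/c)$ touches $\rho$ from below at $y$, so this line supports it. Since $\tau<1$,

$$g(u)\geqslant\langle Z(cu),e\rangle,\qquad0\leqslant u\leqslant L. \tag{12}$$

We claim that $\vartheta\leqslant\theta$ implies (11). Indeed, the vector $Z(b)=Z(y)+(b-y)E$ makes an angle at most $\vartheta$ with $e$. Also, $Z(cb)=cZ(b)+(c-1)V$ and $\langle V,e\rangle\geqslant0$. So (12) gives $g(b)\geqslant c\kappa\,\rho(b)=\rho(b)/\kappa$.

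*Step 4: induction over the cells, from left to right.* Suppose first that $a=u_0$. If $\nu(\{u_0\})=0$, then $\rho(b)=0$ and (11) holds. Otherwise $G(u_0)=0$, so $G'$ is positive somewhere, negative later, and zero at $b$. This gives points $t_2<t_3$ as in Step 2, and hence a lower contact in $(a,b)$. Here $V=u_0E$, so $\vartheta=0$ and (11) holds.

Now suppose that $a>u_0$, and take $x<y$ as in Step 2. There is a point $z\in[a,x)$ with $\rho(z)\leqslant\kappa g(z)$. If $a$ is the right endpoint of a cell, the induction hypothesis lets us take $z=a$. If not, $G$ and $m$ vanish on an interval to the left of $a$. Then $m(t_1)>0$ forces a lower contact $z\in[a,t_1]$, and (10) applies.

The vector $Z(x)-(x/z)Z(z)$ is a multiple of $V$, and $g(u)/u$ is non-decreasing. Therefore

$$\operatorname{dist}(Z(x),\mathbb RV)\leqslant\frac xz\,\rho(z)\leqslant\kappa\,\frac xz\,g(z)\leqslant\kappa\,g(x)=\kappa\,\|Z(x)\| .$$

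So the angle between $Z(x)$ and $V$, which is at most $\pi/2$, equals $\pi/2-\omega$ for some $\omega\geqslant\theta$.

Suppose that $\vartheta>\theta$. Then $E$ and $V$ are not parallel. In their plane, the directions $V$, $E$, $Z(y)$, $Z(x)$ occur in this order. Denote the consecutive angles by $\alpha,\vartheta,\delta$. Then $\alpha,\delta>0$ and $\alpha+\vartheta+\delta+\omega=\pi/2$. Comparing components orthogonal to $V$ gives

$$x\|E\|\sin\alpha=\|Z(x)\|\cos\omega .$$

Apply (12) at $u=x$, using $g(x)=\|Z(x)\|$ and $Z(cx)=Z(x)+(c-1)xE$. We get

$$\|Z(x)\|\,(1-\cos\delta)\geqslant(c-1)\,x\|E\|\cos\vartheta .$$

The last two displays contradict Lemma 4. Hence $\vartheta\leqslant\theta$, and Step 3 gives (11). □

### B. Lower bound

**Lemma 6.** *For every $C<27/25$, there are $s\in\mathcal P$ and a matrix $A$ that violate (3). The function $s$ can be chosen differentiable, with $|s'|\leqslant1$ and $t^2/2-s(t)$ convex.*

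*Proof.* Consider the all-pass filter

$$\Theta(z)=\frac{1/3+z}{1+z/3}=\sum_{j\geqslant0}\eta_jz^j,\qquad\eta_0=\tfrac13,\quad\eta_j=\tfrac89\big(-\tfrac13\big)^{j-1}\ \ (j\geqslant1).$$

Let $U$ be the $n\times n$ upper triangular matrix with $U_{k,k+j}=\eta_j$. Since $|\Theta|=1$ on the unit circle, $\|U\|_2\leqslant1$.

Fix an integer $R\geqslant2$ such that $C'=C(1+1/R)<27/25$, and put $m_k=(3R)^{2(n-k)}$. Let $W$ be the block matrix whose $(k,l)$ block has $m_k$ rows, $9m_l$ columns, and all entries equal to $U_{kl}/(3\sqrt{m_km_l})$.

The matrix $W$ is obtained from $U$ by isometric embeddings, so $\|W\|_2\leqslant1$. Its absolute row sums are at most

$$3\sum_{j\geqslant0}|\eta_j|(3R)^{-j}=1+\frac8{9R-1}\leqslant1+\frac1R .$$

Thus $T=W^{\mathsf T}/(1+1/R)$ is a double contraction.

Let the vector $u$ equal $R^l$ on block $l$. On block $k$, the vector $Wu$ equals $R^kv_{n-k}$, where

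$$v_j=3\sum_{i=0}^j\eta_i3^{-i}\ \longrightarrow\ 3\,\Theta(1/3)=\frac95 .$$

Put $L=2R^n$. Define the convex function

$$g(t)=\max\Big\{|t|,\ \max_{1\leqslant k\leqslant n}3^k\big(3|t|-2R^k\big)\Big\},\qquad|t|\leqslant L,$$

with $g=\infty$ elsewhere. By Theorem 1, $s=(g^2/2)^*$ belongs to $\mathcal P$.

We have $g(R^l)=(3R)^l$ and $g(R^kv)\geqslant(3R)^k(3v-2)_+$. Hence

$$2S^*(u)=9n\,(3R)^{2n},\qquad2S^*(T^{\mathsf T}u/C)\geqslant(3R)^{2n}\sum_{j=0}^{n-1}\Big(\frac{3v_j}{C'}-2\Big)_+^2 .$$

The summands do not depend on $n$. They converge to $\big(27/(5C')-2\big)^2>9$. So condition 3) of Lemma 1 fails for large $n$.

Finally, every slope of $g$ has magnitude at least one, so $g(t)^2-t^2$ is convex. Hence $s'$ is 1-Lipschitz, and $|s'|\leqslant L$. Replace $s(t)$ by $s(Lt)/L^2$. □

### C. Main result

**Theorem 4.** *For every $s\in\mathcal P$, there is $h\in\mathcal H$ such that*

$$s(t)\leqslant h(t)\leqslant s\big(\tfrac{27}{25}\,t\big)\quad\text{for all }t. \tag{13}$$

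*Consequently, (3) holds with $C=27/25$ for every $s\in\mathcal P$ and every non-zero matrix $A$. Neither statement holds on all of $\mathcal P$ with a smaller constant.*

*Proof.* We may assume $s\neq0$. By Theorem 1, $g=\sqrt{2s^*}$ is convex. Interpolate it linearly on intervals $[0,L_k]$, using finitely many nodes that become dense in $\mathbb R_+\cap\operatorname{dom}g$. From each interpolant subtract a small positive constant and take the positive part, so that its square changes by at most $1/k$. Call the result $g_k$.

Let $\rho_k$ and $\nu_k$ be given by Lemma 5, and put

$$s_k(t)=\max_{0\leqslant u\leqslant L_k}\big\{|t|u-\tfrac12g_k(u)^2\big\},\qquad h_k(t)=\max_{0\leqslant u\leqslant L_k}\big\{|t|u-\tfrac12\rho_k(u)^2\big\}.$$

The interpolants lie above $g$ and agree with it at the nodes. Hence $s_k\to s$ pointwise. Lemma 5 gives $s_k(t)\leqslant h_k(t)\leqslant s_k(ct)$.

For $t>0$, the derivative $h_k'(t)$ is the largest $u\leqslant L_k$ with $\int(u-a)_+\,\mathrm d\nu_k(a)\leqslant t$. This integral is convex in $u$, so $h_k'$ is concave.

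The convex functions $h_k$ are locally uniformly bounded, so a subsequence converges to some $h$. Their derivatives converge wherever $h$ is differentiable, so $h\in\mathcal H$. This proves (13).

Write $H(x)=\sum_nh(x_n)$. For a double contraction $T$, Proposition 1 and Lemma 2 give

$$S(Tx)\leqslant H(Tx)\leqslant H(x)\leqslant S(cx).$$

Lemma 1 yields (3). This argument works for any constant in (13), so Lemma 6 proves both optimality claims. □

**Corollary 1.** *Let $x,y\geqslant0$ satisfy*

$$\sum_is_0(y_i/a)\leqslant\sum_js_0(x_j/a)\quad\text{for all }a>0. \tag{14}$$

*Then $y=Tx$ for a non-negative matrix with $\|T\|_1,\|T\|_2\leqslant27/25$. No smaller bound holds in all dimensions.*

*Proof.* Let $s\in\mathcal P$, and take $h$ from (13). By Proposition 1 and (14), $S(y)\leqslant H(y)\leqslant H(x)\leqslant S(cx)$. Apply Theorem 3 to $cx$ and $y$.

Suppose that a bound $C$ suffices. For any double contraction $T_0$, the pair $|x|$, $|T_0x|$ satisfies (14) by Lemma 2. So $|T_0x|$ is the image of $C|x|$ under a non-negative double contraction. Theorem 1 then gives $S(T_0x)\leqslant S(Cx)$ for all $s\in\mathcal P$. By Lemma 6, $C\geqslant27/25$. □

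Condition (14) says that the $K$-functional of $y$ is dominated by that of $x$. In the language of interpolation theory, the Calderón constant of $(\ell_1,\ell_2)$ for positive operators is therefore $27/25$.

## V. Sparse Regularization

We return to the penalty (2). Following [1], we call $\psi$ *well formed* if

$$\psi(x)\geqslant\|x\|_1-\frac{\lambda}{\|A\|_2^2}\,S\Big(\frac{\|A\|_2^2}{\lambda}x\Big)\quad\text{for all }x. \tag{15}$$

The right side is non-negative whenever $\phi\geqslant0$.

**Corollary 2.** *Let $s\in\mathcal S$, with $t^2/2-s(t)$ convex. Consider all $A,B,\gamma,\lambda$ with $B\neq0$, $B^{\mathsf T}B\preccurlyeq A^{\mathsf T}A$, $0<\gamma\leqslant1$, and $\lambda>0$. The function $F$ in (1) is convex for every $\beta>0$. Moreover:*

1) *With $\beta=\|B\|_1$, the penalty is always well formed if and only if $s\in\mathcal L$.*
2) *With $\beta=\|B\|_1$, it is well formed whenever $B\geqslant0$ if and only if $s\in\mathcal P$.*
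3) *If $s\in\mathcal P$, $\beta=\frac{27}{25}\|B\|_1$, and $\gamma\leqslant(25/27)^2$, then it is well formed.*

*Proof.* As in [1, Lemma 4], $F$ is the sum of the convex function $\frac12\|Ax\|_2^2-\frac\gamma2\|Bx\|_2^2$ and further convex terms.

Suppose that $B$ satisfies (3) with constant $C$, and let $\beta=C\|B\|_1$. Then

$$\frac{\lambda}{\gamma\beta^2}\,S\Big(\frac{\gamma\beta}\lambda Bx\Big)\leqslant\frac{S(\zeta x)}\zeta,\qquad\zeta=\frac{\gamma C^2\|B\|_2^2}\lambda .$$

The ratio $S(\zeta x)/\zeta$ is non-decreasing in $\zeta$. So (15) holds when $\gamma C^2\leqslant1$.

Conversely, for $B=A$, $\gamma=1$, and $\beta=\|A\|_1$, condition (15) becomes (3) with $C=1$ after rescaling $x$. Now apply Theorems 2, 1, and 4, respectively. □

Item 2) covers deconvolution with a non-negative kernel and $B=A$, as in the deconvolution example of [1].

## VI. Examples

*1) A lasso profile outside $\mathcal H$:* Take

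$$D=\begin{bmatrix}1&3/5\\-1&-1/5\end{bmatrix},\qquad\xi=(1,0).$$

The set $\Pi$ is the parallelogram with vertices $\pm(2,1)$ and $\pm(3,4)$. The derivative $s'(t)$ is the first coordinate of the projection of $(t,0)$ onto $\Pi$.

| Range of $t$ | $[0,1]$ | $[1,3]$ | $[3,5]$ | $[5,15]$ | $[15,\infty)$ |
|---|---|---|---|---|---|
| $s'(t)$ | $t$ | $(t+1)/2$ | $2$ | $(t+15)/10$ | $3$ |

The slope increases at $t=5$, where the lasso drops its first variable. So $s\notin\mathcal H$. The penalty $\phi(t)=|t|-s(3t)/9$ lies outside the class treated in [1], yet Corollary 2 shows that the resulting $\psi$ is always well formed.

*2) A function in $\mathcal P$ outside $\mathcal L$:* Let $s'(t)$ equal $t$ on $[0,1]$, $1$ on $[1,3]$, and $(t+6)/9$ afterwards. On these intervals $s(t)/t$ equals $t/2$, $1-1/(2t)$, and $t/18+2/3$. This function is concave.

Apply (8) at $(t_1,t_2,t_3)=(1,3,12)$. It forces $K_{11}=K_{21}=K_{22}=1$ and $K_{31}=2$. Positive semidefiniteness then forces $K_{32}=2$. But (8) requires $|K_{32}-6|\leqslant2$. So $s\notin\mathcal L$.

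## VII. Conclusion

Huber mixtures are not the only functions that satisfy the norm inequality. Among even convex functions vanishing at zero, the exact class consists of the limits of lasso profiles. For non-negative matrices, it consists of the functions with $s(t)/t$ concave. Every function in either class is within a dilation by 8% of a limit of Huber mixtures. In particular, the value function of any lasso problem is that close to a limit of value functions of diagonal problems.

We proved that $27/25$ is optimal for $\mathcal P$. We have not determined the best factor in (13) for the smaller class $\mathcal L$. Example 1 and Theorem 4 show that it exceeds one and is at most $27/25$.
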